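# FPR Estimation from Immature Fraud Labels: The Optimal Error under Feature-Dependent Detection Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the false positive rate (FPR) of a fraud model can be estimated before its validation labels have matured. Each fraudulent account is discovered after a random delay. The shape of the delay distribution is known, but its time scale varies between accounts and may depend in any way on their features. For a class of shapes that includes the gamma, Weibull, log-logistic and lognormal families, we determine the minimax error up to constant factors, jointly in the sample size and the label age. Labels of age $T$, used optimally, are worth uncorrected labels of age $\Lambda T$, where $\log\Lambda$ is an explicit integral. At effective sample size $N$, the factor $\Lambda$ has order $\log N$ for exponential delays and $\exp(\frac{2s}{\pi}\sqrt{\log N})$ for lognormal delays of log-variance $s^2$. It is bounded for uniform or Pareto delays. The optimal method gives each confirmed fraud a signed weight that depends only on its delay, which de-correlates the cleaning error from the scores of all models at once. No method has a better rate, even if it is given the true fraud rate and the entire aggregate maturity curve.

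**Keywords:** label noise, label maturity, fraud detection, model validation, false positive rate, insufficient follow-up, minimax estimation

## 1 Introduction

We study the estimation of a fraud model's FPR on a validation set in which some of the fraud has not yet been discovered. Tittelfitz (2023) showed that relabelling the examples that the model itself scores highest gives the lowest FPR estimate among comparable methods. That paper calls for cleaning methods whose errors are de-correlated from the model's scores. The noise in its experiments represents label maturity, and it notes that waiting for mature labels means giving up the most recent data. We ask how much of this waiting a better method can replace.

Formally, an account has features $x$ and a true label $y$, and the fraud rate $\rho=p(y=1)\le1/2$ is known. A fraudulent account is discovered after a delay $D$, and its observed label at age $T$ is $y^*$, where

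$$D=\sigma D_0,\qquad y^*=\mathbf 1\{D\le T\}.\tag{1}$$

For legitimate accounts we set $D=\infty$. The **shape** $D_0>0$ has a known law and is independent of $(x,y,\sigma)$. The **slowness** $\sigma>0$ is unobserved, and its dependence on $x$ is arbitrary. We observe $(x,y^*)$ for $n$ independent accounts, together with $D$ whenever $y^*=1$. The only other input is a historical bound on one moment of the delay, such as its mean:

$$\mathbb E\big[(D/T)^\alpha;\ y=1\big]\le M,\qquad \alpha>0.\tag{2}$$

By Markov's inequality, the noise level $p(y=1,y^*=0)$ is at most $M$.

For a fixed, non-constant model $f$ we want the curve $FPR_{actual}(t)=p(f>t\mid y=0)$. A **soft cleaning** gives each account a real number $c_i$ in place of its label and reports

$$FPR_{est}(t)=\frac1{n(1-\rho)}\sum_{i=1}^n(1-c_i)\mathbf 1\{f(x_i)>t\}.\tag{3}$$

Our main result (Theorem 5) gives the best worst-case error attainable by any estimator. Suppose that $|\mathbb E D_0^{i\xi}|$ decays like $e^{-\omega(\xi)}$, in the sense of Section 3.1. Define the **aging factor**

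$$\Lambda(N)=\exp\left(\frac2\pi\int_0^\infty\frac{\min\{\omega(\xi),\frac12\log N\}}{\xi^2}\,d\xi\right).\tag{4}$$

Then the minimax error has order

$$n^{-1/2}+M\,\Lambda(nM)^{-\alpha},$$

and an explicit soft cleaning attains it. Uncorrected labels have worst-case error of order $n^{-1/2}+M$, and waiting until age $\Lambda T$ replaces $M$ by $M\Lambda^{-\alpha}$. Thus $\Lambda$ measures how much waiting can be saved. Theorem 7 treats the case where "true" means "confirmed by a fixed later age". There assumption (2) is not needed, and the error falls polynomially in $n$ with an exponent that we compute.

## 2 Background

### 2.1 Model Validation with Immature Labels

Undiscovered fraud that a model flags is counted as a false positive. Knowing $\rho$ tells us how much fraud is still hidden, but not how much of it the model flags. If all fraud were discovered at the same speed, the confirmed cases would be representative and would supply this number. However, fraud that evades a model may also be slow to reveal itself in other ways. Model (1) allows any such relationship between score and speed.

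### 2.2 Sources of Delay

When $D_0$ is exponential, (1) says that each fraudster runs a constant risk of discovery, with no restriction on how that risk varies between fraudsters. Weibull and gamma shapes describe risks that change with age, and lognormal shapes describe delays that are products of many factors. In the language of survival analysis, (1) is an accelerated failure time model with arbitrary heterogeneity, and the legitimate accounts form a cured fraction.

### 2.3 Existing work

Corrections for positive-unlabeled data often assume that the labelled positives are representative (Jain et al., 2017; Bourazas et al., 2026). Other approaches fit a parametric model of the delay given the features (Chapelle, 2014) or obtain expert labels (Lin et al., 2026). We use none of these.

Nonparametric estimation of a cured fraction classically requires follow-up long enough to cover the delay distribution (Maller and Zhou, 1996). Escobar-Bach and Van Keilegom (2019) reduce the bias under shorter follow-up by extreme value extrapolation. Scale mixtures such as (1) have been analysed through the Mellin transform when $D$ is always observed (Belomestny and Goldenshluger, 2020). Our target lies in the unobserved range.

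The closest result is due to Brown and Grabovsky (2024). They show that extrapolating a mixture of exponentials from $[0,1]$ to a fixed point $\tau>1$ turns a deterministic error $\epsilon$ into one of order $\epsilon^{(2/\pi)\arcsin(1/\tau)}$. The exponential case of Theorem 7(a) is the statistical counterpart of their result, and the exponent in that case is theirs.

Extrapolation by a factor $\log n$ also appears in the unseen species problem (Orlitsky et al., 2016; Polyanskiy and Wu, 2019). Those methods use repeated sightings, whereas a fraudulent account is discovered only once. Minimax extrapolation of treatment effects, under different assumptions, is studied in *Extrapolation beyond overlap* (arXiv:2612.45279). We know of no earlier minimax rate for the eventual labels in model (1), even for exponential delays, and of no general formula such as (4).

Our tools are classical. Linear estimators and two-point lower bounds are known to match for linear functionals under broad conditions (Donoho and Liu, 1991), so the difficulty is to solve the resulting extremal problem. Our weights are a Carleman-type continuation formula (Aizenberg, 1993). They are built from an outer function, as in Szegő–Krein prediction theory (Dym and McKean, 1976). The qualitative dichotomy in Corollary 6 is a statistical form of the criterion of Paley and Wiener (1934) for a function to vanish on a half-line.

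## 3 Theoretical Results and Intuition

We first show that the delays have to be used. We then construct the weights and show that their rate cannot be improved. All proofs are in Appendix A.

### 3.1 Preliminaries

Assume $1/n\le M\le\rho$. Let $R(n,M)$ be the infimum over all estimators of the largest value of

$$\mathbb E\sup_t|FPR_{est}(t)-FPR_{actual}(t)|$$

over laws of $(x,y,\sigma)$ that have fraud rate $\rho$ and satisfy (2). Estimators need not have the form (3).

We work in logarithmic time:

$$W=\log D_0,\qquad U=\log(\sigma/T),\qquad Z=U+W.$$

A fraudulent account is confirmed exactly when $Z\le0$. We assume $\mathbb ED_0^\alpha<\infty$ and, by moving a constant into $\sigma$, that $\mathbb ED_0^\alpha=1$. Put $V(z)=\mathbb ED_0^{\alpha-z}$ and $\langle\xi\rangle=2+|\xi|$.

We call the shape **regular of order** $\alpha\ge0$, with **profile** $\omega$, if there are $\varepsilon,C>0$ such that, for $-2\varepsilon\le a\le\alpha+2\varepsilon$, the moment $\mathbb ED_0^a$ is finite and

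$$\Big|\log|\mathbb ED_0^{a+i\xi}|+\omega(\xi)\Big|\le C\log\langle\xi\rangle\qquad(\xi\in\mathbb R).\tag{5}$$

Here $\omega$ must be an even $C^2$ function with

$$\omega(0)=0,\qquad|\omega''|\le C,\qquad0\le\omega'(\eta)\le\omega'(\xi)+C\quad(0\le\eta\le\xi).\tag{6}$$

This is a version, on a strip, of the usual decay conditions in deconvolution (Fan, 1991). Section 4 verifies it for the standard families. From now on $C$ denotes a positive constant that depends only on $\alpha$, the shape and its profile, and may change between occurrences.

For $\operatorname{Re}z>0$, let $P_z$ be the Cauchy law with centre $\operatorname{Im}z$ and scale $\operatorname{Re}z$. For a bounded, even, real function $\Omega$, put

$$\mathcal H[\Omega](z)=\frac2\pi\int_0^\infty\frac{z\,\Omega(\eta)}{z^2+\eta^2}\,d\eta.\tag{7}$$

This function is analytic on the right half-plane and real on the positive axis. Its real part is $\int\Omega\,dP_z$.

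### 3.2 Main Results

Call an estimator **delay-blind** if it uses only the pairs $(x_i,y_i^*)$. On a cohort of common age, the direct, CleanLab and micro-model methods compared by Tittelfitz (2023) are all delay-blind. In the worst case, no such method improves on the order of the uncorrected error.

**Proposition 1.** *For every shape and every $n$, each delay-blind estimator has worst-case error at least $M/C$.*

To use the delays, put $N=nM$ and define

$$O=\exp\mathcal H\big[\log\max\{|V(i\,\cdot)|,N^{-1/2}\}\big],\qquad G=O(\alpha).\tag{8}$$

Thus $G$ is the geometric mean of $\max\{|V(i\xi)|,N^{-1/2}\}$ under $P_\alpha$. Using the boundary values of $O$, set

$$K(s)=G\int\frac{e^{(\alpha-i\eta)s}}{O(i\eta)}\,P_\alpha(d\eta),\qquad c=\begin{cases}1-K(\log(D/T)),&y^*=1,\\0,&y^*=0.\end{cases}\tag{9}$$

This soft cleaning sees neither the features nor the model. Even so, its error has small correlation with every function of the features.

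**Lemma 2.** *For every shape and every measurable $\varphi$ with $|\varphi|\le1$,*

$$\big|\mathbb E[(y-c)\varphi(x)]\big|\le GM,\qquad\mathbb E(1-c)^2\le1+nG^2M^2.$$

**Proposition 3.** *For every shape and every model $f$, the estimate (3) with labels (9) satisfies*

$$\mathbb E\sup_t|FPR_{est}(t)-FPR_{actual}(t)|\le10\big(n^{-1/2}+GM\big).$$

If binary labels are required, choose $c'\in\{0,1\}^n$ with $c'\ge y^*$ whose curve (3) is uniformly closest to that of $c$. The true labels are one of the candidates. By the triangle inequality, the error at most doubles, up to an additive $Cn^{-1/2}$.

The harder direction is the converse. We construct a change in the distribution of slowness that alters the amount of fraud but is almost invisible before age $T$.

**Lemma 4.** *Let the shape be regular of order $\alpha\ge0$. For every $N\ge1$ there is a real function $\delta$ with*

$$\int(1+e^{\alpha u})|\delta(u)|\,du\le C,\qquad\int\delta\ge\frac{\Lambda(N)^{-\alpha}}C,\qquad|\mathbb E\,\delta(s-W)|\le\frac{Ce^{\varepsilon s}}{\sqrt N}\quad(s\le0).\tag{10}$$

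The intuition is that mixing over $\sigma$ is a convolution in logarithmic time, which damps frequency $\xi$ by $e^{-\omega(\xi)}$. We can afford to undo this damping up to a gain of $\sqrt N$. A causal filter with that gain can advance low frequencies by $\log\Lambda$, and this gives the estimator. The inverse filter delays them by the same amount, and this gives the hidden perturbation.

**Theorem 5.** *Let the shape be regular of order $\alpha>0$. For all $n$ and all $1/n\le M\le\rho\le1/2$,*

$$\frac1C\Big(n^{-1/2}+M\Lambda(nM)^{-\alpha}\Big)\le R(n,M)\le C\Big(n^{-1/2}+M\Lambda(nM)^{-\alpha}\Big).$$

*The soft cleaning (9) attains the upper bound. The lower bound holds at a single threshold, even for estimators that are told the joint law of $(y,D)$.*

Monotone convergence in (4) gives the following criterion.

**Corollary 6.** *Under the same assumptions, with $M$ fixed, $R(n,M)\to0$ if and only if $\int_1^\infty\omega(\xi)\xi^{-2}d\xi=\infty$.*

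In practice labels are often declared final at some age $\tau T$ with $\tau>1$. Let $R_\tau(n)$ be the minimax error for the curve $p(f>t\mid D>\tau T)$ over all laws with fraud rate $\rho$, without assumption (2). For this problem $\rho$ is fixed, and constants may depend on it.

**Theorem 7.** *Let the shape be regular of order $0$, and suppose that $\omega'(\xi)\to\beta\in(0,\infty]$ as $\xi\to\infty$.*

*(a) For fixed $\tau>1$, we have $R_\tau(n)=n^{-\gamma+o(1)}$, where*

$$\gamma=\frac1\pi\arcsin\big(\tau^{-\pi/(2\beta)}\big).$$

*In particular, $\gamma=1/2$ when $\beta=\infty$.*

*(b) If $\tau_n/\Lambda(n)\to0$, then $R_{\tau_n}(n)\to0$. If $\tau\ge C\Lambda(n)$, then $R_\tau(n)\ge1/C$.*

This also shows what the known fraud rate contributes on its own. For every $t$,

$$0\le p(f>t,D>\tau T)-p(f>t,y=0)\le p(D>\tau T)-(1-\rho).$$

The proof of Theorem 7 estimates both probabilities that involve $D$, uniformly over all laws. Knowing $\rho$ therefore gives a data-driven interval for the actual FPR without any moment bound. If $\tau_n\to\infty$ and $\tau_n=o(\Lambda(n))$, its width tends to zero in probability under each fixed law.

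## 4 Examples

Table 1 lists the moments of the standard shapes, up to scaling. For the Pareto and log-logistic shapes we require $\alpha<k$.

By Stirling's formula, the gamma, Weibull and log-logistic shapes are regular with profile $\omega(\xi)=\beta(\sqrt{1+\xi^2}-1)$. The lognormal shape has profile $s^2\xi^2/2$. The uniform and Pareto shapes have profile $0$. When $\omega(\xi_0)=\frac12\log N$, integration by parts gives

$$\log\Lambda(N)=\frac2\pi\int_0^{\xi_0}\frac{\omega'(\eta)}\eta\,d\eta,$$

from which the aging factors follow.

**Table 1.** Aging factors for large $N$, and exponents at a fixed final age.

| Shape | $\mathbb ED_0^\zeta$ | $\beta$ | Order of $\Lambda(N)$ | $\gamma$ |
|---|---|---|---|---|
| Uniform | $1/(1+\zeta)$ | $0$ | $1$ | not covered |
| Pareto | $k/(k-\zeta)$ | $0$ | $1$ | not covered |
| Exponential, gamma | $\Gamma(k+\zeta)/\Gamma(k)$ | $\pi/2$ | $\log N$ | $\frac1\pi\arcsin\tau^{-1}$ |
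| Weibull | $\Gamma(1+\zeta/k)$ | $\pi/(2k)$ | $(\log N)^{1/k}$ | $\frac1\pi\arcsin\tau^{-k}$ |
| Log-logistic | $\Gamma(1+\zeta/k)\Gamma(1-\zeta/k)$ | $\pi/k$ | $(\log N)^{2/k}$ | $\frac1\pi\arcsin\tau^{-k/2}$ |
| Lognormal | $e^{s^2\zeta^2/2}$ | $\infty$ | $\exp(\frac{2s}\pi\sqrt{\log N})$ | $\frac12$ |

For example, suppose that labels are 30 days old and become final at 60 days. The optimal error is $n^{-1/6+o(1)}$ for exponential delays and $n^{-1/2+o(1)}$ for lognormal delays.

The upper bounds use the shape only through an upper bound on $|V(i\xi)|$. Accounts may therefore have different, unknown shapes, provided that they all obey this bound. For instance, the weights built for log-variance $s^2$ remain valid for any mixture of lognormal delays with log-variances at least $s^2$.

## 5 Conclusion and Summary

When the speed of discovery depends on the features, cleaning from features and observed labels alone cannot improve the order of the worst-case FPR error. Detection times can improve it, and the aging factor (4) measures by how much. A single set of weights attains the optimal rate for every model.

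The results have three limitations. The method needs the shape of the delays, or a bound on its transform. The lower bounds require regularity. They are also worst-case over the dependence between features and slowness, so a correct model of that dependence could do better. We have not optimized the constants or tested the weights on production data.

## Appendix A. Proofs

We use two standard facts.

- A bounded analytic function on the right half-plane equals, at $z$, the integral of its boundary values against $P_z$ (Garnett, 2007, Chapters I–II).
- If two laws have $\chi^2$-divergence at most $1/(4n)$, then any estimator based on $n$ observations has, under one of them, expected error at least a quarter of the distance between the two targets. This is Le Cam's method (Tsybakov, 2009, Chapter 2).

**The swapped pair.** Our lower bounds share one construction. Let $\delta$ be a signed measure with $\int(1+e^{\alpha u})|\delta|(du)\le C$. Fix $\varepsilon>0$, taken from (5) when the shape is regular, and fix $u_0$ with $p(W\ge-u_0)>0$. For a small constant $\theta>0$, let

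$$\nu=\theta M\big(|\delta|+e^{\varepsilon u}\mathbf 1\{u\le u_0\}\,du\big)+\text{one atom},$$

where the atom brings the total mass to $\rho/2$. This is possible because $M\le\rho$.

Choose $x_0,x_1,t$ with $f(x_0)\le t<f(x_1)$. Under the laws $p_\pm$, each of $x_0,x_1$ has probability $1/2$, and

$$p_\pm(x=x_1,y=1,U\in\cdot)=\nu\pm\theta M\delta,\qquad p_\pm(x=x_0,y=1,U\in\cdot)=\nu\mp\theta M\delta.$$

The remaining mass, at least $1/8$ at each point, is legitimate. Both laws have fraud rate $\rho$ and the same law of $(y,D)$. When $\alpha>0$, taking $\theta$ small and placing the atom far to the left ensures (2). The two FPRs at $t$ differ by at least $2\theta M|\delta(\mathbb R)|$.

**Proof of Proposition 1.** Choose constants $u_1,u_2$ such that $p_j=p(u_j+W\le0)$ satisfy $p_1\le1/4$ and $p_2\ge1/2$. Let $\delta$ have mass $1$ at $u_1$ and mass $-p_1/p_2$ at $u_2$. Then $\int p(u+W\le0)\,\delta(du)=0$, so both members of the swapped pair give the same law of $(x,y^*)$. Since $\delta(\mathbb R)\ge1/2$, their FPRs differ by at least $\theta M$. ∎

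**Proof of Lemma 2.** Both $O$ and $1/O$ are bounded and analytic, and $|O(i\eta)|=\max\{|V(i\eta)|,N^{-1/2}\}$ almost everywhere. For $\operatorname{Re}z>0$ define

$$K_z(s)=O(z)\int\frac{e^{-i\eta s}}{O(i\eta)}\,P_z(d\eta).$$

Then

$$K_z(s)=e^{-zs}\ \ (s\ge0),\qquad|K_z|\le\sqrt N\,|O(z)|,\qquad\big|\mathbb E[e^{\alpha W}K_z(u+W)]\big|\le|O(z)|\ \ (u\in\mathbb R).\tag{11}$$

The first statement is the Poisson formula for $e^{-zs}/O(z)$. The second follows from $|O(i\eta)|\ge N^{-1/2}$. The third follows from Fubini's theorem, since $\mathbb Ee^{(\alpha-i\eta)W}=V(i\eta)$ has modulus at most $|O(i\eta)|$.

Now $K(s)=e^{\alpha s}K_\alpha(s)$, which is real by conjugate symmetry. It equals $1$ for $s\ge0$, so $y-c=yK(Z)$. Conditioning on $(x,y,U)$ and using (11) gives

$$|\mathbb E[(y-c)\varphi(x)]|\le G\,\mathbb E[ye^{\alpha U}]\le GM.$$

If $y^*=0$, then $1-c=1$. If $y^*=1$, then $Z\le0$ and

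$$(1-c)^2=K(Z)^2\le G^2Ne^{2\alpha Z}\le G^2Ne^{\alpha Z}.$$

Hence $\mathbb E(1-c)^2\le1+G^2NM$. ∎

**Proof of Proposition 3.** By Lemma 2, the mean of $\frac1n\sum_i(1-c_i)\mathbf 1\{f(x_i)>t\}$ is within $GM$ of $p(f>t,y=0)$.

To bound its fluctuation, symmetrize with random signs, condition on the data, and sort by score. The supremum over $t$ is then bounded by the maximum absolute value of a martingale. Symmetrization and Doob's $L^2$ inequality each cost a factor $2$. The expected uniform fluctuation is therefore at most

$$4\sqrt{\mathbb E(1-c)^2/n}\le4(n^{-1/2}+GM).$$

Add the bias and divide by $1-\rho\ge1/2$. ∎

**Proof of Lemma 4.** Adding $\log(1+\xi^2)$ to $\omega$ preserves (5) and (6), and changes $\log\Lambda$ by at most $2$. We may therefore assume, here and in the remaining proofs, that $\omega$ increases strictly to infinity on $[0,\infty)$. Put

$$L=\tfrac12\log N,\qquad\Omega=\min\{\omega,L\},\qquad H=\log\Lambda(N),$$

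and define $\xi_0\ge0$ by $\omega(\xi_0)=L$. A function $\delta$ built for one fixed $N_0$ serves for all $N\le N_0$. So we may assume that $N$, and hence $\xi_0$, is large.

Let $\lambda=1+\omega'(\xi_0)\le C\xi_0$, let $b=\alpha+\varepsilon$, and let $S$ be the strip $0<\operatorname{Re}z\le b$. For $z=a+i\xi$ write

$$d=\big||\xi|-\xi_0\big|,\qquad I=\mathbf 1\{|\xi|>\xi_0/2\}.$$

By (5), $V$ has no zeros in a wider strip, where $\log|V|$ is harmonic and at most $C\langle\xi\rangle^2$ in absolute value. From (5) and the interior gradient estimate for harmonic functions,

$$|V|^{-1}\le\langle\xi\rangle^Ce^{\omega(\xi)},\qquad|V'/V|\le C\langle\xi\rangle^2\qquad\text{on }S.\tag{12}$$

*Step 1: the phase.* Let $h=\mathcal H[\Omega]$. Differentiating (7) and integrating by parts gives

$$h'(z)=\frac2\pi\int_0^{\xi_0}\frac{\eta\,\omega'(\eta)}{z^2+\eta^2}\,d\eta=H-z\,m(z),\qquad m=\mathcal H\big[\Omega'(\eta)/\eta\big].$$

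Since $0\le\Omega'(\eta)/\eta\le C$, we have $0\le\operatorname{Re}m\le C$. In particular, for all real $a>0$ and all $N\ge1$,

$$aH-Ca^2\le h(a)\le aH.\tag{13}$$

For fixed $a>0$, the function $z\mapsto m(a+z)^2$ is bounded and analytic on the right half-plane. Its Poisson integral at $1$ is $m(a+1)^2\ge0$. Taking real parts shows that the integral of $(\operatorname{Im}m)^2$ is at most that of $(\operatorname{Re}m)^2$. Thus

$$\int|m(a+i\xi)|^2\,P_1(d\xi)\le C\qquad\text{uniformly in }a>0.\tag{14}$$

*Step 2: the modulus in the strip.* For $\xi\ge0$, integration by parts in the Poisson integral gives

$$\operatorname{Re}h(a+i\xi)-\Omega(\xi)=\frac1\pi\int_0^\infty\big[\Omega'(\xi+s)-\Omega'(\xi-s)\big]\arctan(a/s)\,ds.$$

The bracket is nonnegative for $s>\xi$. For $s<\min\{\xi,d\}$, both arguments lie on the same side of $\xi_0$, so by (6) the bracket is at least $-C$. It is always at least $-C\lambda$. Also $\arctan(a/s)\le C/(1+s)$ for $a\le b$. By symmetry in $\xi$, we obtain on $S$

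$$\operatorname{Re}h\ge\Omega(\xi)-C\log\langle\xi\rangle-C\lambda X,\qquad X=\log_+\frac{1+|\xi|}{1+d}.\tag{15}$$

Note that $X=0$ when $I=0$.

*Step 3: an analytic cutoff.* Taylor's theorem gives $|\omega(\xi)-L|\le\lambda d+Cd^2$. Fix $\kappa=C\lambda\ge1$ so that $|\omega(\xi)-L|\le\kappa(1+d^2)/2$, and put

$$\chi(z)=\sqrt{\kappa/\pi}\int_{-\xi_0}^{\xi_0}e^{\kappa(z-i\eta)^2}\,d\eta.$$

The same integral over all of $\mathbb R$ equals $1$. The integrand has modulus $e^{\kappa a^2-\kappa(\xi-\eta)^2}$, and

$$\chi'(z)=i\sqrt{\kappa/\pi}\,\big(e^{\kappa(z-i\xi_0)^2}-e^{\kappa(z+i\xi_0)^2}\big).$$

Consider $|\chi|$ for $|\xi|\ge\xi_0$, $|1-\chi|$ for $|\xi|\le\xi_0$, and $|\chi'|$ for all $\xi$. By the Gaussian tail bound and the last display, on $S$ each of these is at most

$$2\sqrt\kappa\,e^{\kappa(b^2-d^2)}\le2\sqrt\kappa\,e^{\kappa(b^2+1/2-d^2/2)}e^{-|\omega(\xi)-L|}\le e^{C\lambda I}e^{-|\omega(\xi)-L|}.$$

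When $I=0$, the last inequality holds because $d\ge\xi_0/2$ is large. Therefore, on all of $S$,

$$|\chi|+|\chi'|\le3e^{C\lambda I}e^{\Omega(\xi)-\omega(\xi)},\qquad|1-\chi|\le2e^{C\lambda I}e^{\Omega(\xi)-L}.\tag{16}$$

*Step 4: removing the losses.* Let

$$q(z)=\frac{\xi_0(z^2+\xi_0^2)}{(z+\xi_0)^3}.$$

On the right half-plane, $|q|\le\xi_0/|z+\xi_0|\le1$ and $|q'|\le5/\xi_0$. At points of $S$ with $I=1$ we have $|q|\le2/\sqrt5$. Because $q$ vanishes at $\pm i\xi_0$, we also have $|q|\le C(1+d)/(1+|\xi|)$ there. Together these give $\log|q|\le-(1+X)/C$ when $I=1$.

By (15), we can therefore choose an integer $1\le J\le C\lambda$ such that, with the factor $e^{C\lambda I}$ from (16),

$$|q|^{J-1}\,|e^{-h}|\,e^{C\lambda I}\le\langle\xi\rangle^Ce^{-\Omega(\xi)}\qquad\text{on }S.\tag{17}$$

Moreover $J|q'|\le C$, since $\lambda\le C\xi_0$.

*Step 5: the perturbation.* For an integer $\ell\ge2$ define

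$$A(z)=q(z)^Je^{-h(z)}(1+z)^{-\ell},\qquad B(z)=\frac{A(z)\chi(z)}{V(z)}.$$

The powers of $\langle\xi\rangle$ in (12) and (17) do not depend on $\ell$ or $N$. Take $\ell$ to be a sufficiently large constant. Then (12), (16), (17), the product rule and $H-h'=zm$ give, on $S$,

$$|B|\le\frac C{\langle\xi\rangle^2},\qquad|B'+HB|\le\frac{C(1+|m|)}{\langle\xi\rangle^2},\qquad|A(1-\chi)|\le\frac{Ce^{-L}}{\langle\xi\rangle^2}.\tag{18}$$

Define $\delta$ by

$$e^{\alpha u}\delta(u)=\frac1{2\pi}\int e^{(a+i\xi)u}B(a+i\xi)\,d\xi.$$

By Cauchy's theorem the integral does not depend on $a\in(0,b]$, and by conjugate symmetry it is real. Taking $a=b$ gives $|\delta(u)|\le Ce^{\varepsilon u}$.

On the line $\operatorname{Re}z=a$, the functions $B$ and $-(B'+HB)$ are the Fourier transforms of $e^{(\alpha-a)u}\delta(u)$ and $(u-H)e^{(\alpha-a)u}\delta(u)$. Apply Plancherel's theorem with (14) and (18), and let $a\downarrow0$ using Fatou's lemma. This gives

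$$\int\big(1+(u-H)^2\big)e^{2\alpha u}\delta(u)^2\,du\le C.\tag{19}$$

By Cauchy–Schwarz, $\int e^{\alpha u}|\delta|\le C$. Together with the pointwise bound for $u\le0$, this proves the first claim in (10).

Next, $\int\delta=B(\alpha)$, read as a limit from the right if $\alpha=0$. We have $V(\alpha)=1$, and $\chi(\alpha)\ge1/2$ by (16). Also $q(\alpha)^J\ge(1-5\alpha/\xi_0)^J\ge1/C$, and $h(\alpha)\le\alpha H$ by (13). This proves the second claim.

Finally, Fubini's theorem on the line $\operatorname{Re}z=b$ gives

$$e^{\alpha s}\,\mathbb E\,\delta(s-W)=g(s)-r(s),\tag{20}$$

where $g$ and $r$ are the inverse Laplace transforms of $A$ and $A(1-\chi)$. The function $A$ is analytic on the whole right half-plane, with $|A|\le|1+z|^{-\ell}$. Moving the line of integration to the right shows that $g(s)=0$ for $s\le0$. By (18), $|r(s)|\le Ce^{-L}e^{bs}$ for all $s$. This proves the third claim. ∎

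**Proof of Theorem 5.** By (5),

$$\log\max\{|V(i\xi)|,N^{-1/2}\}\le-\Omega(\xi)+C\log\langle\xi\rangle.$$

Integrating against $P_\alpha$ and using (13) gives $G\le Ce^{-h(\alpha)}\le C\Lambda(N)^{-\alpha}$. Proposition 3 now gives the upper bound.

For the lower bound, form the swapped pair from the function $\delta$ of Lemma 4, with $N=nM$. The two FPRs differ by at least $\theta M\Lambda(N)^{-\alpha}/C$. At each $x_j$, an observation is either a value $Z=s\le0$ or the event $y^*=0$.

Under either law, the absolutely continuous part of the distribution of $Z$ at $x_j$ has density at least

$$\theta Me^{\varepsilon s}\,\mathbb E[e^{-\varepsilon W};W\ge-u_0]\ge\theta Me^{\varepsilon s}/C\qquad(s\le0).$$

By (10), the difference between the two laws has a density bounded by $C\theta MN^{-1/2}e^{\varepsilon s}$ there. Consequently the probabilities of $\{x=x_j,y^*=0\}$, which are at least $1/8$, differ by at most $C\theta MN^{-1/2}$. The $\chi^2$-divergence between the observed laws is therefore at most

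$$\frac{C\theta M}N\int_{-\infty}^0e^{\varepsilon s}\,ds+\frac{C\theta^2M^2}N\le\frac{C\theta}n.$$

For a small constant $\theta$, Le Cam's method gives $R(n,M)\ge M\Lambda(nM)^{-\alpha}/C$.

To obtain $R(n,M)\ge n^{-1/2}/C$, keep the fraudulent accounts fixed and move legitimate mass $n^{-1/2}/C$ from $x_0$ to $x_1$. In both arguments the two hypotheses share the law of $(y,D)$. ∎

**Proof of Theorem 7.** Take $\alpha=0$ and $N=n$, and keep the notation of the proof of Lemma 4. A Cauchy law of given scale puts the most mass on $[-\eta,\eta]$ when it is centred at zero. Since $\Omega$ is even and nondecreasing in $|\xi|$, it follows that $\operatorname{Re}h(a+i\xi)\ge h(a)$.

For fixed $v>0$, dominated convergence gives

$$\frac{h(vL)}L\to\phi(v)=\frac2\pi\int_0^\infty\frac{v\min\{\beta\eta,1\}}{v^2+\eta^2}\,d\eta.$$

If $\beta=\infty$, then $\phi\equiv1$. Otherwise

$$\phi(v)=\frac{\beta v}\pi\log\Big(1+\frac1{\beta^2v^2}\Big)+\frac2\pi\arctan(\beta v),\qquad\phi'(v)=\frac\beta\pi\log\Big(1+\frac1{\beta^2v^2}\Big),$$

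and $\phi'$ decreases strictly from $\infty$ to $0$. Solving $\phi'(v)=\log\tau$, or letting $v\downarrow0$ when $\beta=\infty$, gives

$$\sup_{v>0}\{\phi(v)-v\log\tau\}=2\gamma.\tag{21}$$

*Upper bounds.* In (8), replace $|V(i\xi)|$ by its nonincreasing envelope $\sup_{|\eta|\ge|\xi|}|V(i\eta)|$. Because $\beta>0$, this envelope is at most $C\langle\xi\rangle^Ce^{-\omega(\xi)}$. Then (11) still holds, and

$$|O(a+i\xi)|\le O(a)\le C(1+a)^Ce^{-h(a)}.$$

Also $V(i\xi)$ is integrable, so $W$ has a bounded density.

Fix $a\ge1$ and $0<w\le1/a$. Let $\psi(s)$ equal $1$ for $s\le\log\tau$, equal $0$ for $s\ge\log\tau+w$, and be linear in between. With $z=a+i\xi$,

$$\psi(s)=\frac1{2\pi}\int\tau^z\,\frac{e^{wz}-1}{wz^2}\,e^{-zs}\,d\xi.$$

Let $\widetilde\psi$ be the real part of the same integral with $K_z(s)$ in place of $e^{-zs}$. We have $|e^{wz}-1|\le C\min\{w|z|,1\}$. By (11), $\widetilde\psi=\psi$ on $[0,\infty)$, and

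$$|\widetilde\psi|\le\sqrt n\,Q,\qquad|\mathbb E\widetilde\psi(u+W)|\le Q,\qquad\text{where }Q=C\tau^aO(a)\log\frac e{aw}.$$

The soft label $c=y(\psi-\widetilde\psi)(Z)$ vanishes on unconfirmed accounts, so it is observable. Given $(x,y,U)$, its mean is within $Q+Cw$ of that of $\mathbf 1\{D\le\tau T\}$.

As in Proposition 3, we can therefore estimate $p(f>t,D>\tau T)$ uniformly in $t$, and with it the denominator $p(D>\tau T)\ge1/2$. Truncating the estimated denominator below at $1/2$ gives

$$R_\tau(n)\le C\big(n^{-1/2}+w+Q\big).$$

For (a), take $a=vL$ and $w=1/n$, and use (21). For (b), take $a=1$ and $w=\tau_n/\Lambda(n)$, and note that $O(1)\le C/\Lambda(n)$ by (13).

*Lower bounds.* Every translate of $\delta$ to the right still satisfies the first and third claims in (10). Form the swapped pair from such a translate, with $M=\rho$. The divergence bound in the proof of Theorem 5 applies, and the denominators $p_\pm(D>\tau T)$ are equal. By (20),

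$$R_\tau(n)\ge\frac1C\sup_{s\le\log\tau}\left|\int_{-\infty}^s(g-r)\right|.\tag{22}$$

For (b), the integral in (22) equals $\int\delta(u)\,p(W\le s-u)\,du$. At $s=H+2j$, it differs from $\int\delta\ge1/C$ by at most

$$\int_{u>H+j}|\delta|+p(W>j)\int|\delta|\le Cj^{-1/2}+C\,p(W>j),$$

where we used (19). Taking $j$ to be a large constant proves (b).

For (a) with $\beta=\infty$, the bound $n^{-1/2}/C$ follows as in Theorem 5. Suppose then that $\beta<\infty$, so that $J$ is bounded and $\xi_0\sim L/\beta$. The function $F(s)=\int_0^sg$ has Laplace transform $A(z)/z$. Inverting on the line $\operatorname{Re}z=a\ge1$, and evaluating at $z=vL$, give respectively

$$|F(s)|\le Ce^{as-h(a)},\qquad\int_0^\infty F(s)e^{-vLs}\,ds=e^{-L\phi(v)+o(L)}.\tag{23}$$

We finish with the tilting argument from large deviation theory. Fix $0<s_1<s_0<s_2=\log\tau$ and define $v_j$ by $\phi'(v_j)=s_j$, so that $v_1>v_0>v_2$. Take $v=v_0$ in the integral in (23). Bound $F$ on $[0,s_1]$ using $a=v_1L$, and on $[s_2,\infty)$ using $a=v_2L$. These two ranges contribute at most

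$$\exp\big(-L[\phi(v_j)+s_j(v_0-v_j)]+o(L)\big),\qquad j=1,2.$$

By strict concavity each bracket exceeds $\phi(v_0)$, so both contributions are negligible. Hence

$$\max_{s_1\le s\le s_2}|F(s)|\ge\exp\big(-L[\phi(v_0)-v_0s_1]+o(L)\big).$$

As $s_1\uparrow s_2$, this bracket tends to $2\gamma<1$ by (21). The contribution of $r$ to (22) is at most $C\tau^be^{-L}$, which is then negligible. Since $e^{-2\gamma L}=n^{-\gamma}$, we obtain $R_\tau(n)\ge n^{-\gamma-o(1)}$. ∎
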